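# Cost-Uniform Smooth Fit for Impulse Control of Nondegenerate Multidimensional Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the value function $u$ of discounted impulse control of a nondegenerate diffusion in $\mathbb R^n$, with a state-independent transaction cost $B$ that need not contain a fixed part. For bounded data and a uniformly elliptic, uniformly continuous diffusion matrix, we prove that $u\in C^{1,\gamma}$ for every $\gamma<1$ and every Borel cost $B:\mathbb R^n\to[0,\infty]$. If the data also have a Dini modulus of continuity, then $u\in W^{2,\infty}$. Neither estimate depends on $B$. A planar example shows that, for this class of costs, no non-Dini modulus suffices even for $W^{2,p}_{\rm loc}$ regularity with large finite $p$. For unbounded Lipschitz data, a sufficiently large discount rate, and costs with a coercive subadditive minorant, we prove that $u\in W^{2,\infty}_{\rm loc}$. This contains and sharpens the $W^{2,p}_{\rm loc}$ theorem of Guo and Wu.

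**Key words.** impulse control, smooth fit, quasi-variational inequality, three-point maximum principle, Dini condition

**AMS subject classifications.** 49N25, 49N60, 35B65, 93E20

## 1. Introduction

Consider a diffusion in $\mathbb R^n$ that a controller may displace by amounts $\xi_1,\xi_2,\dots$ at stopping times $\tau_1\le\tau_2\le\cdots$. Under the control $V=(\tau_i,\xi_i)_{i\ge1}$ the state satisfies

$$X(t)=x+\int_0^t\mu(X(s))\,ds+\int_0^t\sigma(X(s))\,dW(s)+\sum_{\tau_i\le t}\xi_i. \tag{1.1}$$

Given a running cost $f\ge0$, a transaction cost $B\ge0$ and a discount rate $r>0$, set

$$J_x[V]=\mathbb E\left(\int_0^\infty e^{-rt}f(X(t))\,dt+\sum_{\tau_i<\infty}e^{-r\tau_i}B(\xi_i)\right),\qquad u(x)=\inf_VJ_x[V]. \tag{1.2}$$

The smooth fit principle asserts that $u$ is $C^1$, including across the boundary of the region where the controller acts.

Guo and Wu [13, Theorem 4.2] established this principle by proving that $u\in W^{2,p}_{\rm loc}$ for all $p<\infty$. They assume Lipschitz data, a large discount rate, strict ellipticity and $\sigma\in C^{1,1}_{\rm loc}$. Their cost $B$ is continuous away from the origin, tends to infinity at infinity, and satisfies

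$$K:=\inf B>0,\qquad B(\xi_1)+B(\xi_2)\ge B(\xi_1+\xi_2)+K. \tag{1.3}$$

The theorem was extended to jump diffusions in [7, 1] and to a finite horizon in [5]. For the Bensoussan–Lions problem [2], with a fixed cost and nonnegative impulses in a bounded domain, local $C^{1,1}$ regularity is due to Caffarelli and Friedman [3]; Jain [17] treated fully nonlinear operators. For degenerate diffusions, [11] derives directional smooth fit from semiconvexity of the value function.

The argument of [13], like those of [3, 17], relies on the fixed cost. It forces an optimal impulse to land well inside the continuation region, where linear elliptic theory applies. The resulting bounds are not uniform as $K\to0$, and the argument does not apply to a cost such as $|\xi|^{1/2}$.

Some cases without a fixed cost are understood. If the data have bounded second derivatives and $r$ is large, using one control from three initial points gives semiconcavity for any cost (compare [19]). Proportional costs lead to gradient constraints, for which $C^{1,1}$ estimates under smoothness or structural assumptions appear in [9, 23, 15, 21]; higher regularity of concave solutions is studied in [4]. Hessian bounds for penalized switching systems with smooth data go back to [10].

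**Our work.** We prove the following results.

1. For bounded Borel $\mu,f$ and a bounded, uniformly elliptic, uniformly continuous diffusion matrix, $u\in C^{1,\gamma}(\mathbb R^n)$ for all $\gamma<1$. If these data have a Dini modulus, then $u\in W^{2,\infty}(\mathbb R^n)$. Both statements hold for *every* Borel cost $B:\mathbb R^n\to[0,\infty]$ and every $r>0$, with bounds independent of $B$ (Theorem 4.4).
2. For possibly unbounded Lipschitz data, a nondegenerate diffusion and sufficiently large $r$, we have $u\in W^{2,\infty}_{\rm loc}$ whenever $B$ has a coercive subadditive minorant. The bound depends on $B$ only through that minorant (Theorem 4.7). Thus the theorem of [13] holds with $p=\infty$, and without (1.3), continuity of $B$, or $\sigma\in C^{1,1}_{\rm loc}$.
3. The Dini condition in the first result is sharp. For every non-Dini modulus there is a planar problem, with smooth coefficients, a running cost having that modulus, and a noncoercive $B$, such that $u\notin W^{2,p}_{\rm loc}$ for a fixed finite $p$ (Theorem 5.1). This cannot happen for the uncontrolled problem, by the Calderón–Zygmund estimate.

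The proofs do not use the continuation region. We apply a maximum principle to the second divided difference of a penalized solution at three collinear points. Translating all three points by the same impulse cancels its cost.

Three-point arguments appear in the work of Korevaar [18] and of Ishii and Lions [16]. The closest method is that of Hung, Liu and Trudinger [14], who use a three-point maximum principle to obtain Hessian bounds for the quadratic Hessian and Monge–Ampère equations with Dini right-hand sides. We claim no priority for that principle. Our contribution to the method is a version compatible with the nonlocal intervention operator, and a localization that profitable impulses respect. The comparison of second differences before and after an impulse is taken from [3, 13].

## 2. Formulation and assumptions

### 2.1. Model formulation

An admissible control consists of stopping times $0\le\tau_1\le\tau_2\le\cdots\le\infty$ with $\tau_i\to\infty$ almost surely, and $\mathcal F_{\tau_i}$-measurable vectors $\xi_i$. We write $X(0-)=x$, and we denote the uncontrolled diffusion by $Y$.

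Under hypothesis (H3) below, the filtration is that of the Brownian motion $W$, as in [13]. Under (H1) the coefficients need not be Lipschitz, so (1.1) is understood weakly: the filtered probability space, $W$ and $X$ are part of the control. Remark 1 compares the two formulations.

Throughout, all data are Borel, $f\ge0$, $r>0$ and $B:\mathbb R^n\to[0,\infty]$. Infinite values of $B$ represent forbidden impulses. Null impulses can be deleted from any control, so we set $B(0)=0$ without changing $u$.

### 2.2. Assumptions and notations

Matrices carry the Frobenius norm, $P:P'=\operatorname{tr}(PP')$, and $\mathbb B_R=\{|x|<R\}$. The supremum norm on $\mathbb R^n$ is $\|\cdot\|$, and the Hölder seminorm is $[\cdot]_\gamma$.

A *modulus* is a nonzero, continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It is *Dini* if $\int_0^1\omega(s)s^{-1}ds<\infty$. We set

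$$[g]_\omega=\sup_{0<|x-y|\le1}\frac{|g(x)-g(y)|}{\omega(|x-y|)}.$$

With $A=\frac12\sigma\sigma^{\mathsf T}$, define

$$\mathcal Lw=-A:D^2w-\mu\cdot Dw+rw,\qquad \mathcal Mw(x)=\inf_\xi\{w(x+\xi)+B(\xi)\}.$$

For bounded data we use the following hypotheses.

**(H1)** $cI\le A\le\Lambda I$ with $c>0$, and $|A(x)-A(y)|\le\omega(|x-y|)$ for a modulus $\omega$. The functions $\mu$ and $f$ are bounded.

**(H2)** The modulus $\omega$ is Dini, and $[\mu]_\omega+[f]_\omega<\infty$.

For unbounded data we use these instead.

**(H3)** $\mu,\sigma,f$ are Lipschitz with constants $C_\mu,C_\sigma,C_f$, each $A(x)$ is positive definite, and $r>\kappa:=C_\mu+\frac12C_\sigma^2$.

**(H4)** $B\ge B_0$ on $\mathbb R^n\setminus\{0\}$, where $B_0:\mathbb R^n\to[0,\infty)$ is Borel, locally bounded and subadditive, and $B_0(\xi)\to\infty$ as $|\xi|\to\infty$.

### 2.3. Preliminary results

The first lemma is immediate from the definition of $\mathcal M$ and $B\ge B(0)=0$.

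**LEMMA 2.1.** *On functions bounded below, $\mathcal M$ is monotone and preserves moduli of continuity. Moreover, $\inf w\le\mathcal Mw\le w$ and $\|\mathcal Mw_1-\mathcal Mw_2\|\le\|w_1-w_2\|$.*

The next lemma is standard. Appendix A recalls its proof, which needs no assumption on the shape of $B$.

**LEMMA 2.2.** *Assume* (H3).

(1) *The cost $u_0$ of never intervening is finite and Lipschitz, and $0\le u\le u_0$. The function $u$ is Lipschitz with constant $C_f/(r-\kappa)$, and $u=\mathcal Mu$.*

(2) *The process $\int_0^te^{-rs}f(Y(s))\,ds+e^{-rt}u(Y(t))$ is a submartingale.*

(3) *For every control $V$ and bounded stopping time $\theta$,*

$$J_x[V]\ge\mathbb E\left(\int_0^\theta e^{-rt}f(X(t))\,dt+\sum_{\tau_i\le\theta}e^{-r\tau_i}B(\xi_i)+e^{-r\theta}u(X(\theta))\right).$$

## 3. Value function as a limit of penalized solutions

Without a fixed cost, the equation $\max\{\mathcal Lu-f,u-\mathcal Mu\}=0$ no longer determines $u$. We therefore work with a classical penalization (see [2, 20]). Under (H1) let $O=\mathbb R^n$, and under (H3) let $O$ be any open ball. For $\lambda\ge0$ consider

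$$\mathcal Lv+\lambda(v-\mathcal Mv)=f\quad\text{in }O,\qquad v=u\quad\text{outside }O. \tag{3.1}$$

Let $\mathcal X$ be the set of uniformly continuous functions on $\mathbb R^n$ that are bounded in $O$ and equal to $u$ outside $O$. It is complete for the supremum distance. The linear theory that we use is stated in Appendix B.

**LEMMA 3.1.** *Assume* (H1) *or* (H3). *Problem* (3.1) *has a unique solution $v_\lambda\in\mathcal X\cap\bigcap_{p<\infty}W^{2,p}_{\rm loc}(O)$. It is nonnegative and nonincreasing in $\lambda$. In addition:*

(1) *Under* (H1), *$\|v_\lambda\|\le\|f\|/r$, and the $C^{1,\gamma}(\mathbb R^n)$ norm of $v_\lambda$ is finite for every $\gamma\in(0,1)$. Solutions for two bounded running costs $f_1,f_2$, of any sign, differ by at most $\|f_1-f_2\|/r$.*

(2) *Under* (H1) *and* (H2), *$v_\lambda\in C^2(\mathbb R^n)$ and $\|D^2v_\lambda\|<\infty$.*

(3) *Under* (H3), *$v_\lambda\in C^2(O)$.*

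*Proof.* Let $\tau_O$ be the exit time of $Y$ from $O$. For $w\in\mathcal X$ put

$$\mathcal T_\lambda w(x)=\mathbb E_x\left(\int_0^{\tau_O}e^{-(r+\lambda)t}(f+\lambda\mathcal Mw)(Y(t))\,dt+e^{-(r+\lambda)\tau_O}u(Y(\tau_O))\right), \tag{3.2}$$

omitting the last term if $O=\mathbb R^n$. By Lemma 2.1 and Theorem B.1, this is a monotone contraction of $\mathcal X$ with ratio $\lambda/(r+\lambda)$, and it preserves nonnegativity. Its fixed points are exactly the solutions of (3.1).

If $\lambda\ge\lambda'$, then $(\mathcal L+\lambda)v_{\lambda'}\ge f+\lambda\mathcal Mv_{\lambda'}$. Hence $\mathcal T_\lambda v_{\lambda'}\le v_{\lambda'}$, and iteration gives $v_\lambda\le v_{\lambda'}$.

Under (H1), the distance $d$ between the solutions for $f_1$ and $f_2$ satisfies $(r+\lambda)d\le\|f_1-f_2\|+\lambda d$. Together with Theorem B.1, this proves (1).

Finally, Theorem B.1 and, under (H3), Lemma 2.2(1) show that $v_\lambda$ has a modulus $C_\lambda(s^\alpha+s)$ on $\mathbb R^n$ for some $\alpha>0$. So does $\mathcal Mv_\lambda$. Statements (2) and (3) follow from Theorem B.2. ∎

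**THEOREM 3.2.** *Under* (H1) *or* (H3), *$v_\lambda\downarrow u$ pointwise as $\lambda\to\infty$, and $u=\mathcal Mu$.*

*Proof. Step 1: $u\le v_\lambda$.* Under (H3), Lemma 2.2(2), integration by parts against $e^{-\lambda t}$, and $u=\mathcal Mu$ give $u\le\mathcal T_\lambda u$. Iteration yields $u\le v_\lambda$.

Under (H1), fix $\varepsilon>0$ and $\lambda>0$. By uniform continuity there is a Borel map $\xi(\cdot)$ with countably many values such that

$$v_\lambda(y+\xi(y))+B(\xi(y))\le\mathcal Mv_\lambda(y)+\varepsilon\quad\text{for all }y.$$

Apply this impulse at each jump time $\tau_i$ of an independent Poisson process of rate $\lambda$. By (3.2),

$$v_\lambda(x)=\mathbb E_x\left(\int_0^{\tau_1}e^{-rt}f(Y(t))\,dt+e^{-r\tau_1}\mathcal Mv_\lambda(Y(\tau_1))\right).$$

Iterating this identity shows that the control costs at most $v_\lambda(x)+\varepsilon\sum_i\mathbb Ee^{-r\tau_i}=v_\lambda(x)+\varepsilon\lambda/r$. Let $\varepsilon\to0$.

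*Step 2: the limit $\bar v=\lim v_\lambda$ satisfies $\bar v=\mathcal M\bar v$.* For $x\in O$ and $\lambda\ge\lambda'$, we have $v_\lambda(x)\le\mathcal T_\lambda v_{\lambda'}(x)$. Since $\tau_O>0$ and $\mathcal Mv_{\lambda'}$ is continuous, the right side tends to $\mathcal Mv_{\lambda'}(x)$ as $\lambda\to\infty$. Thus $\bar v(x)\le v_{\lambda'}(x+\xi)+B(\xi)$ for every $\xi$, and we let $\lambda'\to\infty$. Outside $O$, we have $\bar v=u=\mathcal Mu\le\mathcal M\bar v$.

*Step 3: $\bar v\le u$.* Fix $x\in O$ and a control of finite cost. Let $\theta=\inf\{t\ge0:X(t)\notin O\}$ and $\theta_k=\theta\wedge\tau_k\wedge k$. Since $\mathcal Lv_\lambda\le f$, Itô's formula between impulses gives

$$v_\lambda(x)\le\mathbb E\Big(\int_0^{\theta_k}e^{-rt}f(X(t))\,dt+\sum_{t\le\theta_k}e^{-rt}\big[v_\lambda(X(t-))-v_\lambda(X(t))\big]+e^{-r\theta_k}v_\lambda(X(\theta_k))\Big).$$

The sum has at most $k$ nonzero terms. The terms involving $X(\theta_k)$ cancel, and all other states lie in $\overline O$. Bounded convergence therefore lets us replace $v_\lambda$ by $\bar v$. By Step 2, the sum is then at most $\sum_{\tau_i\le\theta_k}e^{-r\tau_i}B(\xi_i)$.

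Under (H1), it follows that $\bar v(x)\le J_x[V]+\|\bar v\|\,\mathbb Ee^{-r\theta_k}$. Under (H3), Lemma 2.2(3) and the equality $\bar v=u$ outside $O$ give

$$\bar v(x)\le J_x[V]+\|\bar v-u\|\,\mathbb E\big(e^{-r\theta_k}\mathbf 1_{\{\theta_k<\theta\}}\big).$$

In both cases the last term tends to zero as $k\to\infty$. ∎

**REMARK 1.** Suppose (H1) holds, $\mu,\sigma$ are Lipschitz, and $f$ is uniformly continuous. For controls adapted to $W$, the maps $x\mapsto J_x[V]$ are then uniformly equicontinuous. The argument of Appendix A and the first part of Step 1 show that the value over such controls is at most $v_\lambda$. By Theorem 3.2, it equals the value in the weak formulation.

## 4. Regularity of value function

We write the penalized equation as

$$A:D^2v=g+\lambda(v-\mathcal Mv). \tag{4.1}$$

For $v=v_\lambda$ we have $g=rv-\mu\cdot Dv-f$, but the next two lemmas allow a general $g$.

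Since $A:D^2v\ge g$, an upper bound on the Hessian gives a full bound. Indeed, suppose $cI\le A\le\Lambda I$ and $D^2v\le SI$ at a point, with $S\ge0$. Then $c|SI-D^2v|\le A:(SI-D^2v)\le n\Lambda S+|g|$, so

$$|D^2v|\le C(S+|g|). \tag{4.2}$$

Fix a unit vector $e$. For $s,t\ge0$ with $L=s+t>0$, let $\Sigma=[x-te,x+se]$ and

$$Q[w](x,s,t)=\frac2L\left(\frac{w(x+se)-w(x)}s-\frac{w(x)-w(x-te)}t\right).$$

A quotient with zero step means $w_e(x)$. This is twice a second divided difference. If $w$ is $C^2$, it equals $w_{ee}$ at some point of $\Sigma$, and

$$|Q[w]|\le\sup_\Sigma|D^2w|,\qquad |Q[w]|\le\frac2L\operatorname*{osc}_\Sigma w_e. \tag{4.3}$$

Call $\xi$ *profitable at $x$* if $v(x+\xi)+B(\xi)\le v(x)$. The zero impulse is profitable, so the infimum defining $\mathcal Mv(x)$ may be restricted to profitable impulses.

**LEMMA 4.1 (three-point inequality).** *Let $v$ be bounded below on $\mathbb R^n$ and a $C^2$ solution of* (4.1) *in an open set $O$ where $A\ge cI$. Let $\chi\in C^2(O)$ and $\varphi\in C^1(0,\infty)$. Suppose that*

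$$Z(x,s,t)=Q[v](x,s,t)+\varphi(s+t)-\chi(x)$$

*has a local maximum, relative to $s,t\ge0$, at a point $(x,s,t)$ with $L>0$. Suppose also that for some $\Gamma\ge0$ and every $\xi$ profitable at $x$,*

$$\Sigma+\xi\subset O,\qquad Q[v](x+\xi,s,t)\le Q[v](x,s,t)+\Gamma. \tag{4.4}$$

*Then*

$$4c\,\varphi'(L)\le4c|D\chi(x)|+\frac{2E}L+\frac L4\big(|A(x):D^2\chi(x)|+\lambda\Gamma\big), \tag{4.5}$$

*where $E=\sup_{y\in\Sigma}\big(|g(y)-g(x)|+|A(y)-A(x)|\,|D^2v(y)|\big)$.*

*Proof.* Put $\phi=\varphi'(L)$ and $b=\chi_e(x)$. We may assume $\phi>|b|$.

*Step 1: the three points are distinct.* Let $w(a)=v(x+ae)$. Its first divided difference $w[a,a']=\int_0^1w'(a+\theta(a'-a))\,d\theta$ is $C^1$. Hence

$$q(a_0,a_1,a_2)=2\,\frac{w[a_1,a_2]-w[a_0,a_1]}{a_2-a_0}$$

is $C^1$ near $(-t,0,s)$. As a second divided difference, $q$ is symmetric in its arguments. The function

$$z=q+\varphi(a_2-a_0)-\chi(x+a_1e)$$

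has a local maximum at $(-t,0,s)$ relative to $a_0\le a_1\le a_2$. Subscripts on $q$ will denote derivatives at this point.

Suppose $t=0$. Symmetry gives $q_0=q_1$. The directions $\pm(1,1,0)$ are admissible, so $2q_0=\phi+b$. The direction $(-1,0,0)$ is admissible, so $q_0\ge\phi$. This contradicts $\phi>|b|$. If $s=0$, we similarly obtain $2q_2=b-\phi$ and $q_2\le-\phi$, again a contradiction. Thus $s,t>0$, the function $q$ is $C^2$ near the maximum, and

$$q_0=\phi,\qquad q_1=b,\qquad q_2=-\phi.$$

*Step 2: reflecting the middle point.* The function $(a_0-a_1)q=2(w[a_0,a_2]-w[a_1,a_2])$ is annihilated by $\partial_0\partial_1$. This and the analogous fact for $a_1,a_2$ give

$$q_{01}=\frac{q_0-q_1}{a_0-a_1}=-\frac{\phi-b}t,\qquad q_{12}=\frac{q_2-q_1}{a_2-a_1}=-\frac{\phi+b}s.$$

Along both directions $(1,1,1)$ and $(1,-1,1)$, the term $\varphi(a_2-a_0)$ is constant, and the $\chi$ term has the same second derivative. So the second derivative of $z$ along the first direction equals that along the second plus $4(q_{01}+q_{12})$. The second derivative along $(1,-1,1)$ is nonpositive, and therefore $Z_{ee}\le4(q_{01}+q_{12})$. Since $D_x^2Z\le0$ and $A(x)\ge c\,e\otimes e$,

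$$A(x):D_x^2Z\le cZ_{ee}\le-4c(\phi-|b|)\left(\frac1s+\frac1t\right). \tag{4.6}$$

*Step 3: the cost cancels.* Choose profitable impulses $\xi_k$ with $v(x+\xi_k)+B(\xi_k)\to\mathcal Mv(x)$. At the endpoints $y$ of $\Sigma$ we have $\mathcal Mv(y)\le v(y+\xi_k)+B(\xi_k)$. The endpoints carry positive weights in $Q$, and $Q$ annihilates constants. By (4.4),

$$Q[\mathcal Mv](x,s,t)\le\liminf_kQ[v](x+\xi_k,s,t)\le Q[v](x,s,t)+\Gamma.$$

Now apply $Q$ in the variable $y$ to the identity

$$A(x):D^2v(y)=g(y)+(A(x)-A(y)):D^2v(y)+\lambda(v-\mathcal Mv)(y).$$

This gives

$$A(x):D_x^2Q[v]\ge-\frac{2E}L\left(\frac1s+\frac1t\right)-\lambda\Gamma.$$

Combining this with (4.6) and $(1/s+1/t)^{-1}\le L/4$ proves (4.5). ∎

**LEMMA 4.2 (global Hessian bound).** *Let $A$ be as in* (H1), *with $\omega$ Dini. Let $v\in C^2(\mathbb R^n)$ be a bounded solution of* (4.1) *with bounded Hessian. Then*

$$\|D^2v\|\le C\Big(\|g\|+[g]_\omega+\sup_{|x-y|\le1}|Dv(x)-Dv(y)|\Big),$$

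*where $C$ depends only on $n,c,\Lambda,\omega$.*

*Proof.* Let $N=\|D^2v\|$, and let $G$ be the supremum on the right. We may assume $[g]_\omega<\infty$. For $\ell\in(0,1]$, $\varepsilon>0$ and $\beta\ge0$, put

$$\varphi(L)=-\frac1{2c}\int_L^\ell\frac{(N+[g]_\omega)\omega(\tau)+\varepsilon}\tau\,d\tau,\qquad Z_\beta=Q[v]+\varphi(s+t)-\beta\sqrt{1+|x|^2}.$$

Consider $Z_\beta$ on the set where $x\in\mathbb R^n$, $s,t\ge0$ and $0<s+t\le\ell$. Since $|Q[v]|\le N$ and $\varphi(0+)=-\infty$, it attains its maximum when $\beta>0$. At a maximum point, (4.4) holds with

$$\Gamma_\beta=\sup Z_0-\max Z_\beta,$$

and $\Gamma_\beta\to0$ as $\beta\to0$.

If $L<\ell$ at that point, then (4.5) and $E\le(N+[g]_\omega)\omega(L)$ give $2\varepsilon\le C\beta+\lambda\Gamma_\beta$. This is false for small $\beta$. Hence $L=\ell$, and $Z_\beta\le2G/\ell$ by (4.3).

Let $\beta\to0$, then $\varepsilon\to0$, and then $s,t\to0$. For every unit vector $e$ we obtain

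$$v_{ee}\le\frac{2G}\ell+\frac{N+[g]_\omega}{2c}\int_0^\ell\frac{\omega(\tau)}\tau\,d\tau.$$

Apply (4.2), and choose $\ell$ so small that the resulting coefficient of $N$ on the right is at most $1/2$. ∎

Rescaling changes $B$ and $\lambda$, but the constant in Lemma 4.2 depends on neither. We can therefore use the lemma at every scale, which allows us to treat coefficients that are only uniformly continuous.

**LEMMA 4.3.** *Assume* (H1) *and let $\gamma\in(0,1)$. For $v=v_\lambda$ and $g=rv-\mu\cdot Dv-f$,*

$$[Dv]_\gamma\le C(\|g\|+\|Dv\|),$$

*where $C$ depends only on $n,c,\Lambda,\omega,\gamma$.*

*Proof.* Put $H=[Dv]_\gamma$, which is finite by Lemma 3.1. For $\rho\in(0,1]$, let $A_\rho$ be the mollification of $A$ at scale $\rho$. Then $|A-A_\rho|\le\omega(\rho)$ and $|DA_\rho|\le C/\rho$.

Apply Lemma 3.1 with matrix $A_\rho$, zero drift, discount rate $\rho^{-2}$ and running cost $\rho^{-2}v$. It provides a bounded $C^2$ solution of

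$$A_\rho:D^2w=\rho^{-2}(w-v)+\lambda(w-\mathcal Mw)$$

with $N:=\|D^2w\|<\infty$. Put $d=\|w-v\|$.

Both $v$ and $w$ solve the penalized equation with matrix $A$, zero drift and discount rate $\rho^{-2}$. Their running costs are $\rho^{-2}v-g$ and $\rho^{-2}v+(A_\rho-A):D^2w$, respectively. Lemma 3.1(1) gives

$$d\le\rho^2\big(\|g\|+\omega(\rho)N\big). \tag{4.7}$$

Taylor's formula gives, for every $\tau>0$,

$$\|D(w-v)\|\le2d/\tau+N\tau+H\tau^\gamma. \tag{4.8}$$

The function $\rho^{-2}w(\rho\,\cdot)$ solves an equation of the form (4.1), with cost $\rho^{-2}B(\rho\,\cdot)$ and penalty $\lambda\rho^2$. Its matrix $A_\rho(\rho\,\cdot)$ is Lipschitz uniformly in $\rho$. Lemma 4.2, with a linear modulus, yields

$$N\le C\big(\rho^{-2}d+\rho^{-1}\|D(w-v)\|+H\rho^{\gamma-1}\big).$$

Taking $\tau$ in (4.8) to be a small fixed multiple of $\rho$, we get $N\le C(\rho^{-2}d+H\rho^{\gamma-1})$. By (4.7), once $\omega(\rho)$ is small enough,

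$$N\le C\big(\|g\|+H\rho^{\gamma-1}\big),\qquad d\le C\big(\rho^2\|g\|+\omega(\rho)H\rho^{1+\gamma}\big).$$

Let $\delta\in(0,1)$ and $|x-y|=\delta\rho$. We have $|Dv(x)-Dv(y)|\le N\delta\rho+2\|D(w-v)\|$. Using (4.8) with $\tau=\delta^2\rho$, we find

$$\frac{|Dv(x)-Dv(y)|}{|x-y|^\gamma}\le CH\big(\delta^{1-\gamma}+\delta^\gamma+\delta^{-3}\omega(\rho)\big)+C\delta^{-3}\|g\|.$$

Choose $\delta$, and then $\rho_0$, so that the first term on the right is at most $H/2$ for all $\rho\le\rho_0$. For $|x-y|>\delta\rho_0$, the quotient is at most $C\|Dv\|$. Taking the supremum and absorbing $H/2$ completes the proof. ∎

**THEOREM 4.4 (regularity for arbitrary costs).** *Assume* (H1), *and let $B:\mathbb R^n\to[0,\infty]$ be any Borel function.*

(1) *For every $\gamma\in(0,1)$,*

$$\|u\|+\|Du\|+[Du]_\gamma\le C\|f\|,$$

*where $C$ depends only on $n,c,\Lambda,\omega,r,\|\mu\|,\gamma$.*

(2) *If* (H2) *also holds, then*

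$$\|u\|_{W^{2,\infty}(\mathbb R^n)}\le C\big(\|f\|+[f]_\omega\big),$$

*where $C$ depends only on $n,c,\Lambda,\omega,r,\|\mu\|,[\mu]_\omega$.*

*Proof.* By Theorem 3.2 and the Arzelà–Ascoli theorem, it suffices to prove these bounds for $v=v_\lambda$.

Since $\|v\|\le\|f\|/r$, Lemma 4.3 gives $[Dv]_\gamma\le C(\|f\|+\|Dv\|)$. Combining this with $\|Dv\|\le2\|v\|/\tau+\tau^\gamma[Dv]_\gamma$ for small $\tau$ proves (1).

For (2), use the Dini modulus $\tilde\omega(s)=\omega(s)+\sqrt s$. By (1) with $\gamma=1/2$, we have $\|g\|+[g]_{\tilde\omega}\le C(\|f\|+[f]_\omega)$. Now apply Lemma 4.2. ∎

**COROLLARY 4.5.** *Assume* (H1). *If $u(x)=u(x+\xi)+B(\xi)$, then $Du(x)=Du(x+\xi)$. Moreover, let $u^K$ be the value function obtained by adding a fixed cost $K>0$ to every nonzero impulse. Then $u^K\to u$ in $C^{1,\gamma}_{\rm loc}$ as $K\to0$, for every $\gamma\in(0,1)$.*

*Proof.* The $C^1$ function $u-u(\cdot+\xi)$ is at most $B(\xi)$, with equality at $x$. This proves the first assertion.

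Keeping only the first $k$ impulses of a control $V$ shows that

$$u(x)\le u^K(x)\le J_x[V]+kK+r^{-1}\|f\|\,\mathbb Ee^{-r\tau_k}.$$

Hence $u^K\to u$ pointwise. Theorem 4.4(1), with an exponent larger than $\gamma$, gives the required compactness. ∎

We turn to unbounded data, beginning with a uniform Hölder bound.

**LEMMA 4.6.** *Assume* (H3), *and let $O$ be a ball. There is a constant $M$, independent of $\lambda$ and $B$, such that*

$$|v_\lambda(x)-v_\lambda(y)|\le M\big(|x-y|^{1/2}+|x-y|\big)\quad\text{for all }x,y\in\mathbb R^n.$$

*Proof.* Write $v=v_\lambda$, and let $v_0$ be the solution for $\lambda=0$. We have $u\le v\le v_0$. By (3.2), the Lipschitz bound on $u\ge0$, and Theorem B.1, for $x\in O$,

$$0\le v(x)-u(x)\le C\,\mathbb E_x\big(\tau_O+|Y(\tau_O)-x|\big)\le C\big(\mathbb E_x\tau_O+(\mathbb E_x\tau_O)^{1/2}\big)\le C\operatorname{dist}(x,\partial O)^{1/2}.$$

Let $\Theta(z)=M(|z|^{1/2}+|z|)$. For large $M$, the function $v(x)-v(y)-\Theta(x-y)$ is therefore nonpositive whenever $x$ or $y$ lies outside $O$. If it is positive somewhere, it attains its global maximum at points $x,y\in O$ with $z=x-y\ne0$.

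At this maximum, $v(x+\xi)-v(y+\xi)\le v(x)-v(y)$ for every $\xi$. Consequently $(v-\mathcal Mv)(x)\ge(v-\mathcal Mv)(y)$. We also have

$$Dv(x)=Dv(y)=D\Theta(z),\qquad |D\Theta(z)|\le\frac{\Theta(z)}{|z|},\qquad D^2\Theta(z)\le\frac{\Theta(z)}{|z|^2}I.$$

Apply the second-order condition to each pair of corresponding columns of $\sigma(x)$ and $\sigma(y)$, and sum. This gives

$$A(x):D^2v(x)-A(y):D^2v(y)\le\tfrac12C_\sigma^2\Theta(z).$$

Subtracting the equations at $x$ and $y$, we obtain

$$r\Theta(z)<r\big(v(x)-v(y)\big)\le\kappa\Theta(z)+C_f|z|.$$

This is impossible if $M\ge C_f/(r-\kappa)$. ∎

**THEOREM 4.7 ($W^{2,\infty}_{\rm loc}$-regularity for unbounded data).** *Assume* (H3) *and* (H4). *Then $u\in W^{2,\infty}(\mathbb B_R)$ for every $R>0$, with a bound depending only on $R,n,\mu,\sigma,f,r$ and $B_0$.*

*Proof. Step 1: sets that profitable impulses cannot leave.* Let $h$ be a mollification of $B_0$. It is smooth and nonnegative, and it tends to infinity at infinity. By subadditivity,

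$$h(x+\xi)\le h(x)+B(\xi)\quad\text{for all }x,\xi.$$

Put $k_0=1+\sup_{\mathbb B_R}(u_0+h)$. Choose an open ball $O$ containing the closed $1$-neighborhood of $\{h\le k_0+1\}$. These choices depend on $B$ only through $B_0$, and $A$ is uniformly elliptic on $\overline O$. All constants below are independent of $\lambda$ and $B$.

By Theorem 3.2 and Dini's theorem on monotone convergence, $v=v_\lambda$ satisfies $v\le u+1$ for all large $\lambda$. Fix such a $\lambda$. For $k_0\le k\le k_0+1$, define

$$\psi=v+h,\qquad\Omega_k=\{\psi\le k\},\qquad N(k)=\max_{\Omega_k}|D^2v|.$$

Each $\Omega_k$ is a compact subset of $O$ containing $\mathbb B_R$. Moreover,

$$\psi(x+\xi)\le\psi(x)\quad\text{whenever $\xi$ is profitable at $x$.} \tag{4.9}$$

*Step 2: a growth claim.* There is a constant $N_*\ge1$ with the following property. If $N=N(k)\ge N_*$, $\delta=N^{-1/12}$ and $k+2\delta\le k_0+1$, then $N(k+2\delta)>2N$.

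Suppose instead that $N(k+2\delta)\le2N$, and put $\ell=N^{-7/12}$. By Lemma 4.6, $|\psi(x)-\psi(y)|\le C|x-y|^{1/2}$ in $O$. For large $N_*$, the closed $2\ell$-neighborhood of $\Omega_{k+\delta}$ is therefore contained in $\Omega_{k+2\delta}$. Taylor's formula with step $N^{-2/3}\le\ell$, together with Lemma 4.6, gives

$$|D^2v|\le2N,\qquad |Dv|\le CN^{1/3} \tag{4.10}$$

on the closed $\ell$-neighborhood of $\Omega_{k+\delta}$.

For $\varepsilon>0$ and a constant $C_1$ to be chosen, set

$$\chi=2N\delta^{-3}\big((\psi-k)^+\big)^3,\qquad\varphi(L)=C_1N^{3/2}(L-\ell)+\varepsilon\log(L/\ell).$$

Then $\chi\in C^2(O)$. On $\Omega_{k+\delta}$,

$$|D\chi|\le\frac{CN^{4/3}}\delta\le CN^{3/2},\qquad\ell|D^2\chi|\le C\ell N\left(\frac N\delta+\frac{N^{2/3}}{\delta^2}\right)\le CN^{3/2}.$$

The function $Z=Q[v]+\varphi(s+t)-\chi$ attains its maximum over $x\in\Omega_{k+\delta}$, $s,t\ge0$, $0<s+t\le\ell$. Suppose that $\psi(x)<k+\delta$ and $L<\ell$ at a maximum point.

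By (4.9), every profitable $\xi$ satisfies $x+\xi\in\Omega_{k+\delta}$ and $\chi(x+\xi)\le\chi(x)$. Maximality then gives (4.4) with $\Gamma=0$. Also $E\le CNL$, by (4.10) and the Lipschitz continuity of the data. Lemma 4.1 yields $C_1N^{3/2}\le CN^{3/2}$, with $C$ independent of $C_1$. Fix $C_1$ large enough to exclude this.

At the maximum, therefore, either $\psi(x)=k+\delta$ or $L=\ell$. In the first case $\chi(x)=2N$, so $Z\le0$. In the second, (4.3) and (4.10) give $Z\le CN^{1/3}/\ell=CN^{11/12}$.

On $\Omega_k$ we have $\chi=0$. Letting $\varepsilon\to0$ and then $s,t\to0$, we obtain there

$$v_{ee}\le CN^{11/12}+C_1N^{3/2}\ell\le CN^{11/12}$$

for every unit vector $e$. Since $|g|\le CN^{1/3}$ on $\Omega_k$, (4.2) gives $N\le CN^{11/12}$. This is impossible for large $N_*$, and the claim follows.

*Step 3: conclusion.* Enlarge $N_*$ so that $2N_*^{-1/12}\sum_{j\ge0}2^{-j/12}\le1$. Suppose $N(k_0)\ge N_*$, and define $k_{j+1}=k_j+2N(k_j)^{-1/12}$. By induction, $k_j\le k_0+1$ and $N(k_j)\ge2^jN_*$ for every $j$. This contradicts $N(k_0+1)<\infty$.

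Thus $|D^2v_\lambda|\le N_*$ on $\mathbb B_R$ for all large $\lambda$. Theorem 3.2 and Lemma 2.2(1) complete the proof. ∎

**REMARK 2.** The hypotheses of [13, Theorem 4.2] include $r>2\kappa$ and imply (H3). They also imply (H4), with $B_0$ equal to the cost used there. That cost is coercive and subadditive, and it is bounded near zero because $B(\xi)\le B(\xi+e)+B(-e)$. Theorem 4.7 also covers costs such as $|\xi|^\alpha$ with $0<\alpha\le1$, the batch cost $\lceil|\xi|\rceil$, and their restrictions to any Borel set of permitted impulses. We do not determine whether (H4) can be removed for unbounded data.

## 5. Sharpness of the Dini condition

We now show that no non-Dini modulus can be allowed in Theorem 4.4(2), even if the conclusion is weakened to that of [13].

**THEOREM 5.1.** *Let $n=2$, $\mu=0$ and $r=1$. Let $A$ be smooth, with $I\le A\le3I$, $A=\operatorname{diag}(3,1)$ on $\mathbb B_2$, and $A=I$ outside $\mathbb B_3$. There is an absolute exponent $p<\infty$ with the following property. For every non-Dini modulus $\omega$, there are a bounded $f\ge0$ with $[f]_\omega<\infty$ and a cost $B$ such that*

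$$u\notin W^{2,p}(\mathbb B_1).$$

*The cost equals a constant $K>0$ on an unbounded discrete set and is infinite at every other nonzero point.*

*Proof.* We construct a function outside $W^{2,p}$ that is an infimum of smooth functions whose Laplacians have modulus $C\omega$. We then place those functions at separate impulse targets.

Fix $\eta\in C_c^\infty(\mathbb B_1)$ with $0\le\eta\le1$ and $\eta=1$ on $\mathbb B_{1/2}$. Put

$$S(z)=z_1^2-2z_2^2,\qquad P(z)=\tfrac32(z_1^2-z_2^2)=S(z)+\tfrac12|z|^2.$$

Then $\Delta P=0$ and $\operatorname{diag}(3,1):D^2S=2$. Let $\varepsilon>0$ be a small absolute constant. In Steps 1–3, the constants $C$ and the implied constants do not depend on $\varepsilon$ or $\omega$.

*Step 1: scales.* After multiplying $\omega$ by a constant, assume $\omega(1)\le\varepsilon/10$. Since $\sum_j\omega(2^{-j})=\infty$, we can define integers $0=l_0<l_1<\cdots$ and numbers

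$$m_k=1+\sum_{0\le j<l_k}\omega(2^{-j}),\qquad\rho_k=2^{-l_k},$$

by taking $l_{k+1}$ minimal subject to $m_{k+1}\ge(1+\varepsilon)m_k$. Then

$$m_{k+1}\le(1+2\varepsilon)m_k,\qquad\rho_{k+1}\le2^{-10}\rho_k.$$

Following the classical counterexample for Poisson's equation [12, Problem 4.9], set

$$\nu_k(z)=1+\sum_{0\le j<l_k}\omega(2^{-j})\eta(2^jz).$$

The functions $\nu_kP$ are smooth, are locally Lipschitz uniformly in $k$, and equal $P$ outside $\mathbb B_1$. Since $\Delta(\eta P)$ is supported in $\{1/2\le|z|\le1\}$,

$$|\Delta(\nu_kP)(z)|+|z|\,|D\Delta(\nu_kP)(z)|\le C\omega(|z|).$$

For two points at distance $d$, use the first bound if both lie in $\overline{\mathbb B}_{2d}$. Otherwise use the second bound along the segment joining them. As $\omega(s)/s$ is nonincreasing, this gives

$$[\Delta(\nu_kP)]_\omega\le C. \tag{5.1}$$

*Step 2: an irregular function.* Let $\mathcal Z_0=\{0\}$. Let $\mathcal Z_{k+1}$ consist of the points of $3\rho_{k+1}\mathbb Z^2$ within distance $\rho_k/4$ of $\mathcal Z_k$.

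For $k\ge1$, let $F_k$ be the union of the disjoint closed discs of radius $\rho_k$ centered on $\mathcal Z_k$. Let $U_k$ be the union of the concentric open discs of radius $\rho_k/2$. Set $F_0=U_0=U_{-1}=\mathbb R^2$. Then $F_1\subset\mathbb B_{1/2}$, and

$$\{x:\operatorname{dist}(x,F_{k+1})\le\rho_{k+1}\}\subset U_k\subset F_k. \tag{5.2}$$

Counting lattice points gives $|U_k|\ge\theta^k$ for an absolute constant $\theta>0$.

Define

$$b_k(x)=(m_k-m_{k-1})\sum_{y\in\mathcal Z_k}\eta\Big(\frac{x-y}{\rho_k}\Big)S(x-y),\qquad\Phi_k=S+b_1+\cdots+b_k.$$

The function $b_k$ is supported in $F_k$, and $|D^ib_k|\le C\varepsilon m_k\rho_k^{2-i}$ for $i=0,1,2$. Thus $\Phi_k$ converges uniformly, together with its gradient, to a $C^1$ function $\Phi$. By induction, $D^2\Phi_k=m_kD^2S$ on $U_k$.

Given $x$, let $j\le k$ be the largest index with $x\in U_j$. By (5.2), $D^2\Phi_k(x)=m_jD^2S+O(\varepsilon m_j)$. For small $\varepsilon$, therefore,

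$$\operatorname{diag}(3,1):D^2\Phi_k\ge0\quad\text{in }\mathbb R^2. \tag{5.3}$$

Suppose $\Phi\in W^{2,p}(\mathbb B_1)$. Since $\Phi-\Phi_k$ has compact support in $U_k$, the average of $D^2\Phi$ over $U_k$ is $m_kD^2S$ for $k\ge1$. Jensen's inequality gives

$$\int_{\mathbb B_1}|D^2\Phi|^p\ge m_k^p|U_k|\ge\big((1+\varepsilon)^p\theta\big)^k.$$

Choose $p$ with $(1+\varepsilon)^p\theta>1$. Letting $k\to\infty$ shows that $\Phi\notin W^{2,p}(\mathbb B_1)$.

*Step 3: smooth majorants.* We claim that if $x_0\in F_k\setminus F_{k+1}$, then

$$T(z):=\Phi(x_0+z)-\Phi(x_0)-D\Phi(x_0)\cdot z\le\nu_k(z)P(z)\quad\text{for all }z. \tag{5.4}$$

Let $j$ be the largest index in $\{0,\dots,k\}$ with $|z|\le\rho_j$, taking $j=0$ if $|z|>1$. Then $m_j\le\nu_k(z)\le m_{j+1}$. By (5.2), the segment $[x_0,x_0+z]$ lies in $U_{j-1}$, where

$$D^2\Phi_{j+1}=m_jD^2S+O(\varepsilon m_j).$$

The remainder $\Phi-\Phi_{j+1}$ is supported in $F_{j+2}$, and its gradient is bounded by $C\varepsilon m_j\rho_{j+2}$. If $|z|\ge\rho_{j+2}$, it contributes at most $C\varepsilon m_j|z|^2$ to $T(z)$. If $|z|<\rho_{j+2}$, then $j=k$. In that case (5.2) and $x_0\notin F_{k+1}$ show that the segment misses $F_{k+2}$, so the contribution is zero. Hence

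$$T(z)\le m_jS(z)+C\varepsilon m_j|z|^2,\qquad\nu_k(z)P(z)\ge m_jS(z)+\big(\tfrac12-C\varepsilon\big)m_j|z|^2.$$

This proves (5.4) for small $\varepsilon$.

The closed set $\bigcap_kF_k$ has empty interior. Choose a sequence $(x_i)_{i\ge1}$ dense in $\mathbb B_1$ and avoiding this set, say $x_i\in F_{k_i}\setminus F_{k_i+1}$. Define

$$\psi_i(x)=\Phi(x_i)+D\Phi(x_i)\cdot(x-x_i)+(\nu_{k_i}P)(x-x_i).$$

These functions are uniformly bounded and uniformly Lipschitz on $\mathbb B_3$. By (5.4) and density,

$$\psi_i\ge\Phi\ \text{ in }\mathbb R^2,\qquad\inf_i\psi_i=\Phi\ \text{ on }\overline{\mathbb B}_1. \tag{5.5}$$

*Step 4: the control problem.* Choose $K>0$ so that $|\Phi|\le K/2$ and $|\psi_i|\le K/2$ on $\mathbb B_3$ for all $i$. Put $y_i=(10i,0)$. Let $B(y_i)=K$, and let $B=\infty$ at all other nonzero points.

Take $\zeta\in C_c^\infty(\mathbb B_3)$ with $0\le\zeta\le1$ and $\zeta=1$ on $\mathbb B_2$. Define

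$$w=C_0+\zeta(\Phi+K)+\sum_{i\ge1}(\zeta\psi_i)(\cdot-y_i).$$

Let $w_k$ be the same expression with $\Phi_k$ in place of $\Phi$. The functions $w_k$ are smooth and bounded, converge uniformly to $w$, and equal $w$ outside $\mathbb B_{1/2}$.

Set $f=\mathcal Lw_0+C_1\eta$. By (5.3), for large $C_1$,

$$\mathcal Lw_k\le f\ \text{ in }\mathbb R^2\text{ for all }k,\qquad\mathcal Lw=f\ \text{ outside }\mathbb B_1. \tag{5.6}$$

We have $A=I$ on each disc $y_i+\mathbb B_3$. Outside $\mathbb B_2$, the $\psi_i$ are harmonic quadratic polynomials with uniformly bounded coefficients. Hence (5.1) shows that $f$ is bounded and $[f]_\omega<\infty$. Choose $C_0$ so large that $f\ge0$ and $w\ge0$.

*Step 5: verification that $u=w$.* For $x\in\mathbb B_3$, (5.5) gives

$$w(x)-w(x+y_i)=\zeta(x)\big(\Phi(x)-\psi_i(x)+K\big)\le K.$$

For $x\notin\mathbb B_3$, the same bound holds because $w(x)\le C_0+K/2$, while $w\ge C_0-K/2$ everywhere. Thus $w=\mathcal Mw$. Step 3 of the proof of Theorem 3.2, with $w_k$ in place of $v_\lambda$, now gives $w\le u$.

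On $\overline{\mathbb B}_1$, (5.5) gives $w=K+\inf_iw(\cdot+y_i)$. Fix $\delta>0$. Whenever the state lies in $\overline{\mathbb B}_1$, apply the first $y_i$ that attains this infimum up to $\delta$. After each impulse the state is at distance at least $8$ from that disc. Since the coefficients are bounded, there is $\beta<1$, independent of $\delta$, such that $\mathbb Ee^{-\tau_j}\le\beta^{j-1}$.

The control is therefore admissible. By (5.6) and Itô's formula, its cost is at most $w(x)+\delta/(1-\beta)$. Hence $u=w$. On $\mathbb B_1$ this function differs from $\Phi$ by a constant, and Step 2 completes the proof. ∎

**REMARK 3.** The value function in Theorem 5.1 is still $C^{1,\gamma}$ for every $\gamma<1$, by Theorem 4.4(1). Its cost violates (H4). The example therefore proves sharpness for arbitrary costs; it does not decide whether the Dini condition is necessary for coercive costs.

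## Appendix A. Proof of Lemma 2.2

(1) Use the same control from $x$ and from $y$. The impulses cancel in $X^x-X^y$, so Itô's formula and Gronwall's inequality give $\mathbb E|X^x(t)-X^y(t)|^2\le e^{2\kappa t}|x-y|^2$. Consequently

$$J_x[V]\le J_y[V]+\frac{C_f}{r-\kappa}|x-y|. \tag{A.1}$$

Similarly, $\mathbb E_x|Y(t)|^2\le C(1+|x|^2)e^{2\kappa't}$ for a fixed $\kappa'\in(\kappa,r)$. Thus $u_0$ is finite, and (A.1) gives the Lipschitz bounds. Inserting an impulse at time zero shows that $u\le\mathcal Mu$.

(2) Fix $t,\varepsilon>0$. Partition $\mathbb R^n$ into countably many Borel cells of diameter at most $\varepsilon$, and choose an $\varepsilon$-optimal control at one point of each cell. By (A.1), it is $C\varepsilon$-optimal throughout that cell. Wait until time $t$, and then use the control of the cell containing $Y(t)$, driven by $W(t+\cdot)-W(t)$. Letting $\varepsilon\to0$ gives

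$$u(x)\le\mathbb E_x\left(\int_0^te^{-rs}f(Y(s))\,ds+e^{-rt}u(Y(t))\right).$$

The Markov property yields (2).

(3) Condition on $\mathcal F_\theta$. For almost every past, the impulses strictly after $\theta$ form an admissible control for the Brownian motion $W(\theta+\cdot)-W(\theta)$, starting from $X(\theta)$. This is the usual conditioning argument on Wiener space; compare [6]. The conditional cost after $\theta$ is therefore at least $e^{-r\theta}u(X(\theta))$. Taking expectations proves (3). ∎

## Appendix B. Linear equations

The following classical facts are in [12, Chapters 6 and 9], [19, Chapter 2] and [22, Chapter 7].

**THEOREM B.1.** *Assume* (H1) *with $O=\mathbb R^n$, or* (H3) *with $O$ a ball. The diffusion $Y$ exists, is unique in law, and is strong Markov. Let $\lambda\ge0$, let $G$ be bounded and Borel on $O$, and let $b$ be Lipschitz on $\partial O$. The problem*

$$(\mathcal L+\lambda)w=G\ \text{ a.e. in }O,\qquad w=b\ \text{ on }\partial O$$

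*has a unique bounded solution in $C(\overline O)\cap\bigcap_{p<\infty}W^{2,p}_{\rm loc}(O)$. Itô's formula applies to $w(Y)$ up to $\tau_O$, and*

$$w(x)=\mathbb E_x\left(\int_0^{\tau_O}e^{-(r+\lambda)t}G(Y(t))\,dt+e^{-(r+\lambda)\tau_O}b(Y(\tau_O))\right).$$

*If $O=\mathbb R^n$, the boundary terms are absent and $w$ has finite $C^{1,\gamma}(\mathbb R^n)$ norm for every $\gamma\in(0,1)$. If $O$ is a ball, then $w$ is Hölder continuous on $\overline O$, and $\mathbb E_x\tau_O\le C\operatorname{dist}(x,\partial O)$ for $x\in O$.*

We also use the linear Schauder theorem for Dini data; see, for example, [8].

**THEOREM B.2.** *Let $cI\le A\le\Lambda I$ on $\mathbb B_2$, and let $A$ and $G$ have a Dini modulus there. If $w\in\bigcap_{p<\infty}W^{2,p}(\mathbb B_2)$ solves $A:D^2w=G$, then $w\in C^2(\mathbb B_1)$. Its Hessian on $\mathbb B_1$ is bounded in terms of $n,c,\Lambda$, the modulus, $\sup|w|$ and $\sup|G|$.*
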